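# Linear Parameter-Varying Subspace Identification: How Small Can the Regression Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection based subspace identification of linear parameter-varying (LPV) systems estimates the state as a linear combination of prescribed regressors, whose number grows exponentially with the past window. In this paper, we determine how far this number can be lowered. We consider contractive single-input single-output systems of order $n$ with $m$ scheduling basis functions, under i.i.d. scheduling and white Gaussian input and output noise. The smallest number of prescribed filters that approximates all these systems with accuracy $\varepsilon$ is
$$\exp\Theta\big(n^2\log(1+n^{-2}\log(1/\varepsilon))\big),$$
with constants independent of $n$. For fixed $n$, it is $\Theta\big((\log(1/\varepsilon))^{(m-1)n^2+1}\big)$, which is attained by a reduced data-equation. For uniform switching between $m$ modes and $n^2\gg\log(1/\varepsilon)$, the unreduced data-equation already has the optimal exponent. Corresponding two-sided bounds hold for estimators of the sub-Markov parameters that are linear in the outputs. From $N$ samples, their worst-case mean squared error can be $N^{-1+o(1)}$ if and only if $n^2=o(\log N)$.

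## 1 Introduction

*Subspace identification* (SID) of *linear parameter-varying* (LPV) systems starts from a regression on products of past inputs and scheduling values. Cox and Tóth [1] unified the projection based schemes. In each of their four state estimation theorems, the estimate is a constant matrix times the regression vector. With $m$ basis functions and past window $L$, this vector has on the order of $m^L$ entries. Lowering this dimension is one of the aims of [1], and reducing the computational load is its concluding open direction.

Kernel methods [2,3] avoid forming the regressors, but work in their span. The exponential growth also enters finite-sample results for switched and bilinear systems [4,5,6], and in [4] it leads to a rate slower than $1/N$. For time-invariant systems, Kolmogorov widths describe what prescribed filters can achieve [7]. We are not aware of a corresponding result for LPV systems of given order.

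The underlying algebra has been studied elsewhere. Products of $m$ generic $n\times n$ matrices span a space of polynomial growth, with an exponent that goes back to Procesi [8,9]. The polynomial bound has been applied to matrix product states by Navascués and Vértesi [10], who credit the observation to Werner; see also [11]. These works show that nothing is saved below length $2n$, and that savings appear by a length of order $n^2$. They do not determine the growth in between. Moreover, identification requires bounds that are robust to approximation error and noise.

The goal of this paper is to supply such bounds. For the contractive systems and white excitation of Sec. 3, we obtain:

i) For fixed order, the optimal number of regressors and the optimal error of linear estimators, up to constant factors.

ii) For large order and uniform switching, a proof that the exponents of the unreduced regression cannot be improved.

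iii) Two-sided bounds for all orders, which place the transition at windows of order $n^2$.

The main tool for ii) and iii) is a quantitative version of Pisier's theorem on separated quantum expanders [12]. The bounds concern prescribed regressors and linear estimation. They do not limit nonlinear procedures, such as prediction-error minimization or realization from a few selected coefficients [13].

We first derive the reduced data-equation (Sec. 2) and introduce the identification setting (Sec. 3). Next, we treat fixed order (Sec. 4) and growing order (Sec. 5), followed by an example (Sec. 6).

## 2 The LPV data-equations

### 2.1 The full data-equation

The state-equation of the innovation form in [1] can be written as
$$x_{t+1}=\mathcal A(p_t)x_t+Gz_t,\qquad \mathcal A(p)=\sum_{i=0}^{m-1}A_i\psi^{[i]}(p).$$
Here $x_t\in\mathbb R^n$, $m\ge2$, and the $\psi^{[i]}:\mathbb P\to\mathbb R$ are bounded functions whose span contains the constants. The signal $z_t=\psi(p_t)\otimes[u_t^\top\ \xi_t^\top]^\top$ collects the input and the innovation. The closed-loop form has the same structure, with $y$ in place of $\xi$ and an extended set of basis functions.

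For a word $w=i_1\cdots i_k$ of length $|w|=k$, define
$$A_w=A_{i_1}\cdots A_{i_k},\qquad \psi_t^w=\psi^{[i_1]}(p_{t-1})\cdots\psi^{[i_k]}(p_{t-k}).$$
Iterating the state-equation gives
$$x_t=\sum_{|w|<L}A_wG\,\psi_t^wz_{t-|w|-1}+\mathcal A(p_{t-1})\cdots\mathcal A(p_{t-L})x_{t-L}.\tag{1}$$
The schemes of [1] use one block of regressors for each word.

### 2.2 The reduced data-equation

Let $\mathcal V$ be the span of the functions $w\mapsto(X_w)_{ab}$ on the words with $|w|<L$, where $X$ ranges over all $m$-tuples of real $n\times n$ matrices. Put $r_n(L)=\dim\mathcal V$. Since row rank equals column rank, $r_n(L)$ is also the dimension of the span of the products $X_w$, $|w|<L$, when the entries of $X$ are indeterminates.

Scaling $X$ shows that $\mathcal V$ has a basis $\{f_j\}$ with each $f_j$ supported on a single length $k_j$. For every system of order $n$, there are matrices $\Theta_j$ with $A_w=\sum_jf_j(w)\Theta_j$. Hence the sum in (1) equals
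$$\sum_{j=1}^{r_n(L)}\Theta_jG\,\varphi_{j,t},\qquad \varphi_{j,t}=\Big(\sum_wf_j(w)\psi_t^w\Big)z_{t-k_j-1}.\tag{2}$$
This *reduced data-equation* holds for all signals, also under feedback, and has the same remainder as (1).

The words need not be enumerated. Put $X(p)=\sum_iX_i\psi^{[i]}(p)$. The coefficients of the polynomial matrices $X(p_{t-1})\cdots X(p_{t-k})$, $k<L$, span the scalar factors in (2). There are at most $n^2\binom{L+mn^2}{L}$ of them, and they are updated by left multiplication with $X(p_t)$.

The following count is classical. Throughout, $\nu=(m-1)n^2+1$.

**Lemma 1 (Size of the reduced data-equation).** *We have $r_n(L)\le\min\{m^L,\,n^2\binom{L+\nu}{\nu}\}$. For fixed $m$ and $n$, $r_n(L)=\Theta(L^\nu)$.*

**Proof.** There are fewer than $m^L$ words. Complex tuples in a dense set are simultaneously similar to tuples with $X_0$ diagonal and $(X_1)_{1j}=1$ for $j\ge2$. Thus a linear relation among the $X_w$ holds identically if and only if it holds for tuples of this form. These have $\nu$ free entries, and counting monomials gives the upper bound.

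The centre of the algebra generated by $m\ge2$ generic $n\times n$ matrices contains $\nu$ algebraically independent elements [8,9]. If they have degree at most $a$, their monomials of degree at most $(L-1)/a$ are linearly independent combinations of the $X_w$, $|w|<L$. This gives the lower bound. ∎

## 3 Identification setting

We take the following assumptions.

**B.1** The signal $p$ is i.i.d. and $\mathbb E\,\psi(p_t)\psi(p_t)^\top$ is nonsingular. By a change of basis functions, we normalize this matrix to $I/m$.

**B.2** The signals $u$ and $\xi$ are i.i.d. $\mathcal N(0,1)$, independent of each other and of $p$.

**B.3** The data are generated in steady state by a member of the class $\mathcal S_n$ of systems
$$x_{t+1}=\mathcal A(p_t)x_t+Bu_t,\qquad y_t=Cx_t+\xi_t,$$
with $x_t\in\mathbb R^n$, $\|B\|,\|C\|\le1$ and $\|\mathcal A(p)\|\le\rho$ on $\mathbb P$, where $0<\rho<1$.

Define
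$$\kappa=\sup_{p\in\mathbb P}\|\psi(p)\|_1\ge1,\qquad\rho_0=\frac\rho\kappa,\qquad\beta=\frac{\log m}{\log(1/\rho)},\qquad\beta_0=\frac{\log m}{\log(1/\rho_0)}.$$
The bound on $\mathcal A$ holds whenever all $\|A_i\|\le\rho_0$. By *uniform switching* we mean that $\mathbb P$ is a simplex, $\psi$ gives its barycentric coordinates, and $p_t$ is uniform on the vertices. Then $\kappa=1$ and $\beta_0=\beta$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $m,\rho,\kappa$.

We identify a system with its sub-Markov parameters $h(w)=CA_wB$. These belong to the Hilbert space $\mathcal H$ with norm $\|g\|^2=\sum_wm^{-|w|}g(w)^2$. The filter
$$y_t[g]=\sum_wg(w)\psi_t^wu_{t-|w|-1}$$
satisfies $\mathbb E\,y_t[g]^2=\|g\|^2$, and $y_t[h]=Cx_t$. Distance in $\mathcal H$ is therefore the root mean square simulation error.

We study two quantities.

- $W_n(\varepsilon)$ is the least dimension of a subspace of $\mathcal H$ that is within distance $\varepsilon$ of every $h\in\mathcal S_n$.
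- $R_n(N)=\inf_{\hat h}\sup_{h\in\mathcal S_n}\mathbb E\|\hat h-h\|^2$, where the infimum is over *linear estimators* $\hat h=\sum_{t=1}^Ny_tg_t$. The $g_t\in\mathcal H$ may depend on the whole trajectory of $(u,p)$, but not on $y$.

Linear estimators include correlation analysis and least-squares FIR estimation in any basis. They also include kernel regression on $(u,p)$ whenever the kernel and regularization are chosen without using $y$. The next lemma shows that $W_n$ also applies to regressors containing outputs or innovations.

**Lemma 2 (General regressors).** *Consider $d$ regressors of the form $\sum_{j\ge0}(a_ju_{t-j}+b_jy_{t-j})$, where the $a_j,b_j$ are prescribed functions of the scheduling trajectory with $\sum_j\mathbb E(a_j^2+b_j^2)<\infty$. Suppose that, for every system in $\mathcal S_n$, some linear combination approximates $Cx_t$ with mean squared error at most $\varepsilon^2$. Then $d\ge W_n(2\varepsilon/(1-\rho))$. The same holds with $\xi$ in place of $y$.*

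**Proof.** Let $a_j,b_j$ be the coefficients of the combination. The noise contributes $\sum_j\mathbb Eb_j^2$ to the squared error. So this sum and the noise-free squared error are both at most $\varepsilon^2$. Given $p$, the map $u\mapsto Cx$ has $\ell_2$-gain at most $1/(1-\rho)$. Hence $\sum_jb_jCx_{t-j}$ has $L_2$-norm at most $\varepsilon/(1-\rho)$, and $\sum_ja_ju_{t-j}$ is within $2\varepsilon/(1-\rho)$ of $y_t[h]$.

These input parts lie in a fixed space of dimension at most $d$. Projecting that space onto the isometric copy $\{y_t[g]\}$ of $\mathcal H$ proves the claim. With $\xi$ in place of $y$, the term $\sum_jb_jCx_{t-j}$ is absent. ∎

Thus $W_n$ limits the state estimates of [1] on validation data, for every weighting and every amount of training data. The full open-loop regression needs $\rho^L\lesssim\varepsilon$ already for the first-order system $\mathcal A=\rho$, $B=C=1$. It therefore has at least on the order of $\varepsilon^{-\beta}$ regressors.

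**Remark.** The minimality and observability Assumptions A.6 and A.9 of [1] hold on a dense subset of $\mathcal S_n$. The distance to a subspace is continuous in the system matrices, and the risk of a linear estimator is lower semicontinuous by Fatou's lemma. Imposing these assumptions therefore changes neither $W_n$ nor $R_n$.

## 4 Limits for fixed state order

### 4.1 Main concept

The upper bounds follow from the reduced data-equation. The lower bounds follow from the covariance of a randomly drawn system.

**Lemma 3 (Upper bounds).** *For all $n,L,N\ge1$,*
$$W_n\big(\rho^L/\sqrt{1-\rho^2}\big)\le r_n(L),\qquad R_n(N)\lesssim\rho^{2L}+r_n(L)/N.$$

**Proof.** Write $Cx_t=\sum_lH_{l,t}u_{t-l-1}$, where $|H_{l,t}|\le\rho^l$. The part of $h$ of length $l$ has squared norm $\mathbb EH_{l,t}^2$. Hence $\operatorname{dist}(h,\mathcal V)^2\le\rho^{2L}/(1-\rho^2)$.

Take the $f_j$ orthonormal in $\mathcal H$, and estimate $\langle h,f_j\rangle$ without bias by $N^{-1}\sum_ty_t\,y_t[f_j]$. With $k=k_j$, we have $y_t[f_j]=F_tu_{t-k-1}$, where $\mathbb EF_t^2=1$ and $F_t$ depends on $p_{t-1},\dots,p_{t-k}$. The variance of the estimate has three parts.

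- The noise contributes $1/N$.
- Given $p$, the rest is a Gaussian quadratic form in $u$. Its variance is at most twice the squared Frobenius norm of its matrix, which contributes at most $2/(N(1-\rho^2))$ in expectation.
- The conditional mean is $N^{-1}\sum_tF_tH_{k,t}$. Terms more than $k$ steps apart are independent, so its variance is at most $(2k+1)\rho^{2k}/N$.

All three are $\lesssim1/N$, uniformly in $k$. Summing over $j$ and adding $\operatorname{dist}(h,\mathcal V)^2$ completes the proof. ∎

For a probability measure $\pi$ on $\mathcal S_n$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=\mathbb E_\pi\,h\otimes h$, and put $\tau_d=\sum_{j>d}\lambda_j$. Let $d_n(\varepsilon)$ be the supremum of the $d$ for which some $\pi$ has $\tau_d>\varepsilon^2$, or zero if there is none. The next lemma adapts standard arguments for widths and learning curves [14,15].

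**Lemma 4 (Lower bounds).** *For all $\varepsilon>0$,*
$$W_n(\varepsilon)\ge d_n(\varepsilon),\qquad R_n(N)\ge\tfrac12\min\{\varepsilon^2,\,d_n(\varepsilon)/N\}.$$

**Proof.** The $\pi$-average squared distance to any $d$-dimensional subspace is at least $\tau_d$. This proves the first claim.

Let $e_j$ be a unit eigenvector with $\lambda_j>0$, and put $\theta=\langle h,e_j\rangle$. Given $(u,p)$, a linear estimator estimates $\theta$ by $a^\top y$ for a fixed $a\in\mathbb R^N$. Let $v=(y_t[e_j])_{t=1}^N$. Then $\mathbb E_\pi\theta^2=\lambda_j$ and $\mathbb E_\pi\,\theta\,y_t[h]=\lambda_jv_t$. By the Cauchy–Schwarz inequality, the squared error averaged over $\pi$ and $\xi$ is at least
$$\lambda_j(1-a^\top v)^2+\|a\|^2\ge\frac{\lambda_j}{1+\lambda_j\|v\|^2}.$$
Since $\mathbb E\|v\|^2=N$, Jensen's inequality gives
$$R_n(N)\ge\sum_j\frac{\lambda_j}{1+N\lambda_j}\ge\frac12\sum_j\min\{\lambda_j,1/N\}.$$
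The last sum is at least $d/N$ if $\lambda_{d+1}\ge1/N$, and at least $\tau_d$ otherwise. ∎

### 4.2 The optimal exponent

**Theorem 5 (Optimal regression: fixed order).** *Under B.1–B.3, fix $n$ and let $\nu=(m-1)n^2+1$. As $\varepsilon\to0$ and $N\to\infty$,*
$$W_n(\varepsilon)\asymp\big(\log(1/\varepsilon)\big)^\nu,\qquad R_n(N)\asymp\frac{(\log N)^\nu}{N},$$
*where the constants may also depend on $n$.*

**Proof.** The upper bounds follow from Lemmas 1 and 3 with a logarithmic window. For the lower bounds, we show that half of the $r_n(L)$ directions have at least exponentially small variance.

Draw the entries of $X_0,\dots,X_{m-1}$ independently as $2\cos\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$. Then $\|X_i\|\le2n$, and all moments of the entries are integers. Hence
$$Q=\big(\mathbb E\operatorname{tr}X_w^\top X_{w'}\big)_{|w|,|w'|<L}$$
is a positive semidefinite integer matrix. Its rank is $r=r_n(L)$, because a polynomial that vanishes almost surely under this law is zero. Its trace is at most
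$$\sum_{k<L}n(4mn^2)^k\le S:=(4mn^2)^L.$$
The product of its nonzero eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. It is therefore at least one. Since no eigenvalue exceeds $S$, at least $r/2$ eigenvalues are at least $1/S$.

Let $\pi$ be the law of the system with $A_i=\rho_0X_i/(2n)$, where $B$ and $C^\top$ are independent uniformly drawn coordinate vectors. In the normalized word basis, the compression of $\Gamma$ to $|w|<L$ is
$$n^{-2}\Delta Q\Delta,\qquad\Delta=\operatorname{diag}\Big(\big(\rho_0/(2n\sqrt m)\big)^{|w|}\Big).$$
Here $n^{-2}\Delta^2\succeq(\rho_0^{2L}/S)I$. Compression does not increase eigenvalues, so $\Gamma$ has at least $r/2$ eigenvalues that are at least $(\rho_0^L/S)^2$.

Take the largest $L$ with $(\rho_0/(4mn^2))^L>\varepsilon$. By Lemma 1,
$$d_n(\varepsilon)\ge r_n(L)/2-1\gtrsim\big(\log(1/\varepsilon)\big)^\nu.\tag{3}$$
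Now apply Lemma 4, with $\varepsilon=N^{-1/4}$ for the risk. ∎

For fixed order, the $\varepsilon^{-\beta}$ regressors of the full data-equation can thus be replaced by polylogarithmically many, and (2) is optimal up to a constant factor.

## 5 Limits for growing state order

### 5.1 Main concept

The constants in Theorem 5 deteriorate with $n$. To obtain uniform bounds, we construct random systems whose sub-Markov parameters are nearly orthogonal, except on an event of probability $e^{-cn^2}$.

For $M$-tuples $U,V$ of unitary $q\times q$ matrices, define
$$T_{UV}(X)=\frac1M\sum_{i=1}^MU_iXV_i^*.$$
Its norm $\|T_{UV}\|$, induced by the Frobenius norm, is at most one.

**Lemma 6 (Separation).** *There are absolute constants $M_0,c_0$ with the following property. For $M\ge M_0$ and $q\ge\sqrt M$, there is a probability measure $\mu$ on unitary $M$-tuples such that independent $U,V\sim\mu$ satisfy*
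$$\Pr\big\{\|T_{UV}\|>c_0M^{-1/2}(\log M)^{3/2}\big\}\le8e^{-q^2/\sqrt M},\tag{4}$$
$$\Pr\big\{\|T_{UV}\|>1-\delta^2\big\}\le(c_M\delta)^{q^2}\qquad(0<\delta<1),\tag{5}$$
*where $c_M$ depends only on $M$.*

**Proof.** The argument is given in the Appendix. ∎

Pisier [12, Thm. 1.3] separates exponentially many tuples at a level independent of $M$. We need the level $M^{-1/2+o(1)}$ in (4) to obtain the exact exponent.

**Lemma 7 (Embedding in LPV systems).** *Let $M=m^\ell\ge M_0$, $q\ge\sqrt M$, $2\ell Mq\le n$ and $k=\ell j$ with $j\ge1$. With $U,V$ as in Lemma 6, put $J=1/\mathbb E\|T_{UV}\|^{2j}$. Then some $\pi$ on $\mathcal S_n$ satisfies*
$$\tau_d\ge\frac{\rho_0^{2k}}{8Mq}\qquad\text{for all }d\le J/4.$$

**Proof.** Identify the letters with $\mathbb Z_m$ and index $U\sim\mu$ by $v\in\mathbb Z_m^\ell$. The state space consists of one copy of $\mathbb C^q$ for each register value $v$ and clock value $s\in\{1,\dots,\ell\}$.

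The letter $i$ adds $i$ to coordinate $s$ of the register and advances the clock cyclically. If $s=\ell$, it also applies the unitary indexed by the updated register. This map permutes the blocks and acts unitarily on each, so it is unitary. Let $A_i$ be $\rho_0$ times this map.

Draw $a,b\in\{1,\dots,q\}$ independently and uniformly. Let $B$ be coordinate vector $b$ in the block $(v,s)=(0,1)$. Let $C$ be $M^{-1/2}$ times the sum of coordinate $a$ over all blocks with $s=1$. Then $\|B\|=\|C\|=1$, and for $|w|=k$,
$$h(w)=\rho_0^kM^{-1/2}\,(U_{v_j}\cdots U_{v_1})_{ab}.\tag{6}$$
Here $v_1,\dots,v_j$ are the partial sums of the successive groups of $\ell$ letters, read from the right. The map $w\mapsto(v_1,\dots,v_j)$ is a bijection.

Both $\operatorname{Re}h$ and $\operatorname{Im}h$ have real realizations of order $2\ell Mq$ with the same norms. After padding with zeros, they belong to $\mathcal S_n$. Let $\pi$ select either with probability $1/2$.

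Restrict $h$ to the words of length $k$, and put $\Omega=\mathbb E\,hh^*$. The corresponding compression of $\Gamma$ is $(\Omega+\overline\Omega)/4\succeq\Omega/4$. By unitarity,
$$\operatorname{tr}\Omega=\frac{\rho_0^{2k}}{Mq}.$$
Let $h'$ be an independent copy, built from $(V,a',b')$, and let $E_{bb'}$ denote a matrix unit. Averaging (6) over the words gives
$$\langle h,h'\rangle=\rho_0^{2k}M^{-1}\big(T_{UV}^j(E_{bb'})\big)_{aa'}.$$
Since $T_{UV}$ acts on a space of dimension $q^2$,
$$\operatorname{tr}\Omega^2=\mathbb E|\langle h,h'\rangle|^2=\frac{\rho_0^{4k}}{M^2q^4}\,\mathbb E\|T_{UV}^j\|_{\rm HS}^2\le\frac{(\operatorname{tr}\Omega)^2}{J}.$$
For $d\le J/4$, the $d$ largest eigenvalues of $\Omega$ sum to at most $(d\operatorname{tr}\Omega^2)^{1/2}\le\frac12\operatorname{tr}\Omega$. Hence $\tau_d\ge\frac18\operatorname{tr}\Omega$. ∎

### 5.2 Optimality of the full data-equation

**Theorem 8 (Optimal regression: high order).** *Under B.1–B.3, for every $\eta>0$ there is a constant $c_\eta$ such that, for sufficiently small $\varepsilon$ and sufficiently large $N$,*
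$$\varepsilon^{-\beta_0+\eta}\le W_n(\varepsilon)\lesssim\varepsilon^{-\beta}\qquad\text{if }n^2\ge c_\eta\log(1/\varepsilon),$$
$$N^{-\frac2{2+\beta_0}-\eta}\le R_n(N)\lesssim N^{-\frac2{2+\beta}}\qquad\text{if }n^2\ge c_\eta\log N.$$
*The constant and the thresholds depend only on $\eta,m,\rho,\kappa$. For uniform switching, $\beta_0=\beta$.*

**Proof.** The upper bounds follow from Lemma 3 and $r_n(L)\le m^L$, with $\rho^L\asymp\varepsilon$ and $\rho^L\asymp N^{-1/(2+\beta)}$, respectively.

Choose $\delta\in(0,1)$ with $\beta_0(1-\delta)/(1+\delta)>\beta_0-\eta$. Fix $\ell$ so large that $M=m^\ell\ge M_0$ and the level in (4) is at most $M^{-(1-\delta)/2}$. Let $k$ be the largest multiple of $\ell$ with $\rho_0^{(1+\delta)k}\ge\varepsilon$, and put
$$q=\big\lceil(k\sqrt M\log m)^{1/2}\big\rceil.$$
For small $\varepsilon$, we have $q\ge\sqrt M$. The required order $2\ell Mq$ is $O(\sqrt{\log(1/\varepsilon)})$, which determines $c_\eta$. By (4),
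$$1/J\le m^{-(1-\delta)k}+8m^{-k}\le9m^{-(1-\delta)k}.$$

For large $k$, we also have $\rho_0^{2k}/(8Mq)>\rho_0^{2(1+\delta)k}\ge\varepsilon^2$. Maximality of $k$ gives $m^k\ge m^{-\ell}\varepsilon^{-\beta_0/(1+\delta)}$. Lemma 7 therefore yields
$$d_n(\varepsilon)\ge\lfloor J/4\rfloor\ge\varepsilon^{-\beta_0+\eta}$$
for small $\varepsilon$. Lemma 4 gives the bound on $W_n$. With $\varepsilon=N^{-1/(2+\beta_0)}$, it gives $R_n(N)\ge\frac12\varepsilon^{2+\eta}$, which implies the bound on $R_n$ for large $N$. ∎

For uniform switching, $2/(2+\beta)$ is the exponent of the upper bound in [4], with mean-square decay rate $\rho^2$. That bound was obtained from multiple trajectories, for systems of unknown order. In our setting, no linear estimator improves this exponent by more than $\eta$, even if it is told that the system has only $O_\eta(\log N)$ parameters.

### 5.3 Unified bounds

Define
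$$\Lambda(n,x)=n^2\log(1+x/n^2).$$
This function increases in both arguments, is homogeneous of degree one in $(n^2,x)$, and satisfies $\log(1+x)\le\Lambda(n,x)\le x$.

**Theorem 9 (Optimal regression: all orders).** *Under B.1–B.3, for all $n\ge1$, sufficiently small $\varepsilon$ and sufficiently large $N$,*
$$\log W_n(\varepsilon)\asymp\Lambda\big(n,\log(1/\varepsilon)\big),\qquad\log\big(NR_n(N)\big)\asymp\Lambda(n,\log N).$$
*The constants and thresholds do not depend on $n$. In particular, for a sequence $n=n(N)$, $R_n(N)=N^{-1+o(1)}$ if and only if $n^2=o(\log N)$.*

**Proof.** *Upper bounds.* Use the first bound of Lemma 1 for $L\le n^2$. For $L>n^2$, use the second, together with $n^2\le\nu\le mn^2$ and $\binom{L+\nu}\nu\le(e(1+L/\nu))^\nu$. This gives $\log r_n(L)\lesssim\Lambda(n,L)$, and Lemma 3 applies.

*Lower bounds.* Put $x=\log(1/\varepsilon)$. We show that
$$\log d_n(\varepsilon)\gtrsim\Lambda(n,x).\tag{7}$$
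Fix $\ell$ such that $M=m^\ell\ge M_0$ and the level in (4) is at most $1/2$. If $n<2\ell M\lceil\sqrt M\rceil$, then (7) follows from $d_n\ge d_1$ and (3).

Otherwise, apply Lemma 7 with
$$j=\Big\lfloor\frac{x}{2\ell\log(1/\rho_0)}\Big\rfloor,\qquad q=\min\Big\{\Big\lfloor\frac n{2\ell M}\Big\rfloor,\ \lceil\sqrt j\,\rceil\Big\}.$$
For small $\varepsilon$, we have $q\ge\sqrt M$ and $\rho_0^{2k}/(8Mq)\ge\varepsilon/(8Mq)>\varepsilon^2$. Thus $d_n(\varepsilon)\ge\lfloor J/4\rfloor$.

By (4), $1/J\le4^{-j}+8e^{-q^2/\sqrt M}$. Since $q^2\le4j$, this gives $\log(9J)\gtrsim q^2$. If $s=j/q^2$ exceeds a constant depending on $M$, then (5) with $\delta=s^{-1/4}$ gives
$$1/J\le e^{-2q^2\sqrt s}+(c_Ms^{-1/4})^{q^2}\le s^{-q^2/8}.$$
Together, these bounds give $\log(9J)\gtrsim\Lambda(q,j)$.

If $q=\lceil\sqrt j\rceil$, then $\Lambda(q,j)\ge j\log2\gtrsim x\ge\Lambda(n,x)$. Otherwise $q\asymp n$, and $j\asymp x$ gives $\Lambda(q,j)\asymp\Lambda(n,x)$. Additive constants can be absorbed, because $\Lambda(n,x)\ge\log(1+x)$ tends to infinity uniformly in $n$. This proves (7).

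Lemma 4 now gives the bound on $W_n$. It also gives $NR_n(N)\ge\frac12\min\{\sqrt N,d_n(N^{-1/4})\}$, from which the bound on $R_n$ follows. The last assertion holds because $\Lambda(n,x)/x\to0$ exactly when $n^2/x\to0$. ∎

The theorems have an algebraic consequence that involves no assumption on the signals.

**Corollary 10 (Growth of the reduced data-equation).** *Fix $m\ge2$. For all sufficiently large $L$, uniformly in $n$,*
$$\log r_n(L)\asymp n^2\log(1+L/n^2).$$
*If $L\to\infty$ and $L=o(n^2)$, then $r_n(L)=m^{(1-o(1))L}$.*

**Proof.** The upper bounds were obtained above. For the lower bounds, combine the first inequality of Lemma 3 with Theorems 8 and 9, for uniform switching and $\rho=1/2$. ∎

## 6 Example

Take one scheduling variable, so $m=2$. The table gives the number of regressors per channel of $z$. For $n=1$, the matrices commute and $r_1(L)=L(L+1)/2$. For $n=2$, we bound the contribution of each length $k\le4$ by $2^k$ and add the dimensions computed in [10, Table 1].

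| Past window $L$ | 8 | 12 | 16 |
|---|---|---|---|
| Full data-equation | 255 | 4095 | 65535 |
| Reduced, $n=2$ (at most) | 202 | 1289 | 5092 |
| Reduced, $n=1$ | 36 | 78 | 136 |

Now take uniform switching and $\rho=0.8$, so that $\beta\approx3.11$. For $n=2$, the optimal number of regressors is of order $(\log(1/\varepsilon))^5$, and the optimal linear risk is of order $(\log N)^5/N$. If instead $n^2/\log N\to\infty$, the optimal linear risk is $N^{-\gamma+o(1)}$ with $\gamma=2/(2+\beta)\approx0.39$.

These rates are asymptotic, and the constant $c_\eta$ from our proof is large. At the short windows used in the benchmark of [1], the reduction is modest.

## 7 Conclusion

In this paper, we have determined how far the regression in LPV subspace identification can be reduced for contractive systems under white excitation. For fixed order, a polylogarithmic number of regressors is necessary and sufficient, with exponent $(m-1)n^2+1$. Once the squared order is large compared with the required window, exponential growth in the window is unavoidable. Under uniform switching, the full data-equation then has the optimal exponent. The exact high-order exponent for other scheduling laws, and the sharp constant in the regime $L\asymp n^2$, remain open.

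## Appendix: Proof of Lemma 6

We use two published facts about a tuple $U$ of $M$ independent Haar unitary $q\times q$ matrices. The constants $c_1,c_2>0$ are absolute.

- **Expansion** [12, (4.6) and the proof of Thm. 1.3]. The expected norm of $T_{UU}$ on the traceless matrices is at most $c_1/\sqrt M$.
- **Concentration** [16]. If a real function $F$ is $K$-Lipschitz for the distance $(\sum_i\|U_i-U_i'\|_F^2)^{1/2}$, then $\Pr\{F\ge\mathbb EF+t\}\le e^{-c_2qt^2/K^2}$.

Call $U$ *good* if the norm of $T_{UU}$ on the traceless matrices is at most $\lambda=2c_1/\sqrt M$. This has probability at least $1/2$. Let $\mu$ be Haar measure conditioned on being good, and choose $M_0\ge20$ so that $\lambda\le1/2$. A probability under $\mu\times\mu$ is at most four times the Haar probability that the event occurs with both tuples good.

Write $\Phi(X,Y)=\operatorname{Re}\operatorname{tr}(Y^*T_{UV}(X))$. Steps 1 and 4 adapt arguments from [12, Lemmas 1.11 and 1.12]. Steps 2 and 3 give the sharper level (4).

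**Step 1: A deterministic bound.** Let $U,V$ be good and $\|X\|_F,\|Y\|_F\le1$. Put $a=\|X\|_*/\sqrt q$ and $b=\|Y\|_*/\sqrt q$, where $\|\cdot\|_*$ is the nuclear norm. We claim that
$$\Phi(X,Y)\le ab+\lambda\sqrt{(1-a^2)(1-b^2)}.\tag{A.1}$$

Take singular value decompositions $X=\sum_k\sigma_kx_k\tilde x_k^*$ and $Y=\sum_l\omega_ly_l\tilde y_l^*$. Then
$$\operatorname{tr}(Y^*T_{UV}(X))=\frac1M\sum_{i,k,l}\sigma_k\omega_l\,(y_l^*U_ix_k)(\tilde x_k^*V_i^*\tilde y_l).$$
Put $P=\sum_k\sigma_kx_kx_k^*$ and $Q=\sum_l\omega_ly_ly_l^*$. By the Cauchy–Schwarz inequality, the modulus of this sum is at most the geometric mean of $\operatorname{tr}(Q\,T_{UU}(P))$ and the analogous expression for $V,\tilde x,\tilde y$.

Split $P$ and $Q$ into scalar and traceless parts, both of which $T_{UU}$ preserves. The scalar parts contribute $ab$. The traceless parts have Frobenius norms at most $\sqrt{1-a^2}$ and $\sqrt{1-b^2}$. The same holds for $V$, which proves (A.1).

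**Step 2: Matrices with small operator norm.** For an integer $s\ge1$, let
$$\mathcal K_s=\{X:\operatorname{rank}X\le2s,\ \|X\|_F\le1\},\qquad\mathcal K_s'=\{X\in\mathcal K_s:\|X\|\le s^{-1/2}\}.$$
Each element is the product of a $q\times2s$ contraction and a $2s\times q$ matrix of Frobenius norm at most one. Cover both unit balls at radius $1/(4\sqrt M)$ by the volume bound, multiply the nets, and move the centres into the set. This gives $M^{-1/2}$-nets inside $\mathcal K_s$ and $\mathcal K'_s$ with at most $(12\sqrt M)^{8qs}$ points each.

Fix $V$ and $X,Y\in\mathcal K_s$, with at least one of $X,Y$ in $\mathcal K_s'$. Then $\|XV_i^*Y^*\|_F\le s^{-1/2}$. As a function of a Haar tuple $U$, $\Phi(X,Y)$ has mean zero and Lipschitz constant at most $(Ms)^{-1/2}$. The probability that it exceeds $t$ at some such pair of net points is at most
$$2(12\sqrt M)^{16qs}e^{-c_2qMst^2}.$$
This is at most $e^{-qs}$ for $t=c_3\sqrt{(\log M)/M}$, with a suitable absolute constant $c_3$. Since $\|T_{UV}\|\le1$, outside this event
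$$\Phi\le t+2M^{-1/2}\quad\text{on }(\mathcal K_s'\times\mathcal K_s)\cup(\mathcal K_s\times\mathcal K_s').\tag{A.2}$$

**Step 3: Proof of (4).** Put $s_i=2^i\lceil q/\sqrt M\rceil$ and $I=\lceil\log_2\sqrt M\rceil$, so that $s_I\ge q$. Bound (A.2) holds for all of $s_0,\dots,s_{I-1}$, except with Haar probability at most
$$\sum_ie^{-qs_i}\le2e^{-q^2/\sqrt M}.$$

Let $\|X\|_F=\|Y\|_F=1$. Split the singular value decomposition of $X$ as $X_0+\dots+X_I$. Here $X_0$ contains the $s_0$ largest singular values, and $X_i$ contains those with indices in $(s_{i-1},s_i]$. Then $X_i\in\mathcal K'_{s_{i-1}}$ for $i\ge1$. Splitting $Y$ in the same way gives
$$\Phi(X,Y)=\Phi(X_0,Y_0)+\sum_{i=1}^I\Big[\Phi\Big(X_i,\sum_{l\le i}Y_l\Big)+\Phi\Big(\sum_{l<i}X_l,Y_i\Big)\Big].$$

For good $U,V$, (A.1) bounds the first term by $s_0/q+\lambda\le2M^{-1/2}+\lambda$, since $q\ge\sqrt M$. Each of the other $2I$ terms is covered by (A.2) with $s=s_{i-1}$. The total is at most $c_0M^{-1/2}(\log M)^{3/2}$. Multiplying the exceptional probability by four proves (4).

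**Step 4: Proof of (5).** By taking $c_M\ge24$, we may assume that $24\delta\le1$. Let $U,V$ be good, and suppose that $\Phi(X,Y)>1-\delta^2$ for some $X,Y$ of unit Frobenius norm. Since $\lambda\le1/2$, (A.1) gives
$$\Phi(X,Y)\le1-\tfrac14(2-a^2-b^2),$$
so $2-a^2-b^2<4\delta^2$.

Let $Z_1,Z_2$ be unitary polar factors of $X,Y$. We have $\|X-Z_1/\sqrt q\|_F^2=2-2a\le2(1-a^2)$, and likewise for $Y$. These two distances therefore sum to at most $4\delta$. Also,
$$\frac1M\sum_i\|U_iX-YV_i\|_F^2=2-2\Phi(X,Y)<2\delta^2.$$
Replace $Z_1,Z_2$ by nearest points of a $\delta\sqrt q$-net of the unitary group in the Frobenius norm, of size at most $(3/\delta)^{2q^2}$. The triangle inequality gives
$$\frac1{Mq}\sum_i\|U_i-Z_2V_iZ_1^*\|_F^2\le(8\delta)^2.$$
Thus at least half of the $Mq$ columns of $U$ lie within $12\delta$ of vectors determined by $V,Z_1,Z_2$.

Given $l-1$ columns of a Haar unitary, another column is uniform on a sphere of real dimension $2(q-l)+1$. It lies within $12\delta$ of a given vector with probability at most $(24\delta)^{2(q-l)+1}$. Hence $s$ specified columns all lie within $12\delta$ of given vectors with probability at most $(24\delta)^{2qs-s^2}\le(24\delta)^{s^2}$.

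If $s_i$ columns of $U_i$ are specified and $\sum_is_i\ge Mq/2$, then $\sum_is_i^2\ge Mq^2/4$. A union bound over the net points and the sets of columns now shows that the probability in (5) is at most
$$4\,(3/\delta)^{4q^2}\,2^{Mq}\,(24\delta)^{Mq^2/4}\le(c_M\delta)^{q^2},$$
where the last step uses $M\ge20$. ∎
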